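# Cancellation and Dimension in Pseudo-Euclidean Embeddings That Serve Every Query

Claude

*Autonomous unpublished manuscript*

***Abstract*—MetricMap represents a metric database by vectors in a pseudo-Euclidean space, but has no error bound for queries that do not fit that space. We study the best guarantee that any such representation can give for all queries at once. Besides the dimension, we measure the *cancellation*: how much larger the positive and negative parts of an estimate are than the true squared distance. Fix an integer $k\ge1$ and a distortion strictly between $2k-1$ and $2k+1$. For databases of $N$ objects, we prove that the worst-case cancellation is $N^{1/(2k)}$ and the worst-case dimension is $N^{1/k}$, up to polylogarithmic factors. One embedding attains both bounds for every query, with no assumption on the spread of the distances. It reads all $N$ distances of a query. The lower bounds hold even without queries and do not use the Erdős girth conjecture. For distortion $1+\epsilon$ with $\epsilon\le1/12$, the worst-case cancellation is $\sqrt N/\epsilon$ up to a factor $O(\log N)$.**

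***Index Terms*—Distortion, embedding method, lower bounds, metric space, pseudo-Euclidean space, similarity search.**

## I. Introduction

Many databases hold objects, such as sequences and trees, that can be compared only through a distance function $d$. An embedding replaces these objects by vectors from which distances can be estimated. The vectors are fixed before any query is known, so each query must later be placed among them.

In a pseudo-Euclidean space, a squared distance is estimated by the difference of two sums of squares. Such a representation has two costs. One is the number of coordinates. The other is the size of the two sums: if both are much larger than their difference, a small change in the coordinates can destroy the estimate.

### A. The *MetricMap* Algorithm

Wang, Wang, Shasha, and Zhang [1] embed a sample of the database exactly and discard the dimensions with small eigenvalues. Other objects are projected onto the remaining space. Their analysis has three limits.

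1. The truncation error is additive and is expressed through the largest discarded eigenvalue [1, Theorem 2].
2. The bound on the Euclidean distance between the images of two close objects assumes embeddability. It also contains the reciprocal of the smallest nonzero absolute eigenvalue [1, Theorem 3].
3. For *unembeddable* objects there is a projection formula but no error bound [1, Section III-H].

*MetricMap* can also overestimate distances, and so dismiss correct answers [2].

### B. Results

We ask how far these results can be improved by any embedding into the same kind of space. An embedding has *distortion* $t$ if its estimates lie between $d^2/t^2$ and $d^2$. It has *cancellation* $C$ if the two sums of squares add up to at most $Cd^2$. Thus an object at distance $d$ from a database object has its image within Euclidean distance $\sqrt C\,d$ of that object's image. We require both properties for every pair made of a database object and an arbitrary query.

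Table I gives the results. The upper bounds hold for every database and all queries. The lower bounds hold for explicit databases, even if there are no queries. In the last two rows, $k\ge1$ is an integer, $t$ is fixed, and the constants depend on $t$.

**TABLE I. Worst-case bounds for $N$ objects**

| Distortion | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| $1+\epsilon$, $\ 0<\epsilon\le 1/12$ | cancellation | $\Omega(\epsilon^{-1}\sqrt N)$ | $O(\epsilon^{-1}\sqrt N\log N)$ |
| $2k-1<t<2k+1$ | cancellation | $\Omega(N^{1/(2k)})$ | $O(N^{1/(2k)}\log^2N)$ |
| $2k-1<t<2k+1$ | dimensions of each sign | $\Omega(N^{1/k})$ | $O(N^{1/k}\log^5N)$ |

In these ranges, serving all unembeddable objects costs at most polylogarithmic factors in the worst case. We do not determine the exponents at $t=3,5,7,\ldots$.

The results concern the size and stability of the images. They do not reduce the number of distance calculations, because our embedding reads all $N$ distances of a query. Remark 1 shows that every deterministic method with finite distortion must do so in the worst case.

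## II. Related Work

### A. Pseudo-Euclidean Embeddings

Pseudo-Euclidean representations of dissimilarity data go back to Goldfarb [3]. Deng *et al.* [4] proved a Johnson–Lindenstrauss lemma for them by projecting the positive and negative coordinates separately. Their error is governed by the ratio that we call cancellation, up to normalization.

The closest work is by Muravya, Bespalov, and Vozianova [5], who consider databases without queries. They show that the worst-case dimension is linear in $N$ for $t<3$. For fixed $t>3$ and distances in $[1,\Phi]$, they obtain dimension $O(\Phi^2\sqrt N\log N)$, with a lower bound $\Omega(\sqrt N)$ for $t<5\le\Phi$. They leave open whether their dependence on distance ratios is necessary.

Their general lower bound counts subgraphs of a graph of high girth. It gives $\Omega(N^{1/k})$ for $t<2k+1$ when the Erdős girth conjecture holds for $k$, which is known for $k=1,2,3,5$. They also give explicit examples from Hadamard matrices, and a metric whose least cancellation in an exact representation is $\Theta(\sqrt N)$.

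We replace the dependence on $\Phi$ by logarithms of $N$, obtain matching exponents for every $k$, and cover all queries. We also determine the corresponding exponents of the cancellation.

### B. Other Embedding Methods

The thresholds $2k-1$ occur in Matoušek's embedding into $\ell_\infty$ [6] and in the distance oracles of Thorup and Zwick [7]. Those methods decode by taking a maximum or by branching, whereas ours must decode by one quadratic form. A guarantee for all pairs with one end in a fixed set is called a *terminal* guarantee [8].

We borrow several ideas.

- Alternating balls around two objects come from Bourgain [9] and Matoušek [6].
- Telescoping the logarithms of ball sizes comes from Fakcharoenphol, Rao, and Talwar [10].
- Our compression step is that of [4], with the terminal dimension reduction of Narayanan and Nelson [11] in place of a linear projection.
- Alon [12] used BCH codes and character sums to construct pseudorandom Cayley graphs without triangles. Section V uses a signed graph made from the same ingredients, together with the standard trace-norm method [13], [5].

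Section III constructs the embeddings, and Section IV applies them to queries. Section V proves the lower bounds. Section VI concludes.

## III. The Theory Underlying the Embedding

Section III-B writes an approximate test of "$d(x,y)\le s$" as an inner product of short vectors. Sections III-C and III-D smooth these vectors and combine all values of $s$. Section III-E reduces the dimension. Section III-F gives a separate construction for distortion close to $1$.

### A. Notation and Basic Definitions

Let $(\mathcal U,d)$ be an arbitrary metric space containing all possible objects. A pseudometric is handled by identifying objects at distance zero. The database is a set $\mathcal D\subseteq\mathcal U$ of $N\ge2$ objects, and $o$ is a fixed member of $\mathcal D$. Balls contain database objects only:

$$B(y,r)=\{a\in\mathcal D: d(a,y)\le r\},\qquad y\in\mathcal U.$$

A vector of the pseudo-Euclidean space $R^{p,q}$ is written $z=(z^+;z^-)$, with $z^+\in R^p$ and $z^-\in R^q$. Put

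$$\psi(z,z')=\langle z^+,z'^+\rangle-\langle z^-,z'^-\rangle,\qquad Q(z)=\psi(z,z),$$

$$\|z\|_2^2=\|z^+\|_2^2+\|z^-\|_2^2 .$$

We use the same notation when $z^+$ and $z^-$ lie in Hilbert spaces. For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$, and $\|M\|_*$ denote its operator, Frobenius, and trace norms.

*Definition 1:* A map $F\colon\mathcal U\to R^{p,q}$ is an *embedding with distortion $t$ and cancellation $C$* if, for all $x\in\mathcal D$ and $y\in\mathcal U$,

$$\frac{d(x,y)^2}{t^2}\le Q(F(x)-F(y))\le d(x,y)^2 \tag{1}$$

and

$$\|F(x)-F(y)\|_2^2\le C\,d(x,y)^2. \tag{2}$$

Taking $\mathcal U=\mathcal D$ gives the problem without queries.

### B. A Single Scale

Fix an integer $k\ge1$ and a scale $s>0$. Let

$$\theta=N^{1/k},\qquad \Gamma=k\sqrt\theta .$$

For $x\in\mathcal D$ and $y\in\mathcal U$, consider the balls $B_0,\ldots,B_k$ given by

$$B_j=\begin{cases}B(x,js),& j\text{ even},\\ B(y,js),& j\text{ odd}.\end{cases}$$

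Let $i=i(x,y)$ be the least index in $\{0,\ldots,k-1\}$ with $|B_{i+1}|\le\theta^{i+1}$. It exists because $|B_k|\le N$. By minimality, and because $B_0=\{x\}$, we have $|B_i|\ge\theta^i$. Define

$$K(x,y)=\frac{|B_i\cap B_{i+1}|}{|B_i|}\in[0,1]. \tag{3}$$

If $d(x,y)\le s$, then $B_i\subseteq B_{i+1}$ and $K(x,y)=1$. If $d(x,y)>(2k-1)s$, the two balls are disjoint, since their radii add up to $(2i+1)s$. In that case $K(x,y)=0$.

*Example 1:* Let $\mathcal D=\{0,1,\ldots,8\}$ on the real line, with $k=2$, $s=2$, and $y=4.5$. The ball $B_1=\{3,4,5,6\}$ has more than $\theta=3$ objects, so $i=1$. For $x=4$ we get $K=1$. For $x=0$, whose distance to $y$ lies between $s$ and $3s$, we get $B_2=\{0,\ldots,4\}$ and $K=1/2$. □

The index in (3) depends on both objects. Even so, $K$ is an inner product of vectors computed separately from $x$ and $y$.

*Theorem 1:* There is a map $z_s\colon\mathcal U\to R^{kN+1,kN}$ with the following properties.

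i) $Q(z_s(y))=1$ and $\|z_s(y)\|_2^2\le3\Gamma$ for all $y\in\mathcal U$.

ii) For $x\in\mathcal D$ and $y\in\mathcal U$, the number $\psi(z_s(x),z_s(y))$ lies in $[0,1]$. It equals $1$ if $d(x,y)\le s$, and $0$ if $d(x,y)>(2k-1)s$.

*Proof:* For a fixed $i$, the statement $i(x,y)=i$ is the conjunction of the conditions

$$|B_j|>\theta^j\quad(1\le j\le i),\qquad |B_{i+1}|\le\theta^{i+1}. \tag{4}$$

Each of them involves only $x$ or only $y$. Likewise, of the two vectors

$$\theta^{(2i+1)/4}\,\frac{\mathbf 1_{B_i}}{|B_i|},\qquad \theta^{-(2i+1)/4}\,\mathbf 1_{B_{i+1}} \tag{5}$$

in $R^{\mathcal D}$, one involves only $x$ and the other only $y$.

Let $u_i(x)$ be the vector in (5) that involves $x$ if all conditions on $x$ in (4) hold, and zero otherwise. Define $v_i(y)$ in the same way. The first vector in (5) is used only when $|B_i|\ge\theta^i$, and the second only when $|B_{i+1}|\le\theta^{i+1}$. Hence $u_i(x)$ and $v_i(y)$ have squared norm at most $\sqrt\theta$. Their inner product is $K(x,y)$ if $i=i(x,y)$, and zero otherwise.

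Concatenating over $i$ gives vectors in $R^{kN}$ with

$$\langle u(x),v(y)\rangle=K(x,y),\qquad \|u(x)\|_2^2\le\Gamma,\qquad\|v(y)\|_2^2\le\Gamma .$$

Define

$$z_s(x)=\Big(\frac{u(x)+v(x)}2,\ 0\ ;\ \frac{u(x)-v(x)}2\Big)\quad\text{for }x\in\mathcal D,$$

$$z_s(y)=\big(v(y),\ 1\ ;\ -v(y)\big)\quad\text{for }y\notin\mathcal D.$$

For $x\in\mathcal D$, expansion gives

$$\psi(z_s(x),z_s(y))=\begin{cases}\tfrac12\big(K(x,y)+K(y,x)\big),&y\in\mathcal D,\\ K(x,y),&y\notin\mathcal D.\end{cases}$$

This proves ii), and shows that $Q(z_s(x))=1$ on $\mathcal D$. For $y\notin\mathcal D$, the equality $Q(z_s(y))=1$ is immediate. All squared norms are at most $2\Gamma+1\le3\Gamma$. □

No sampling is involved, so Theorem 1 holds for all queries simultaneously.

### C. Smoothing

Two very close objects may have very different vectors $z_s$. To control the cancellation, we replace each object by a probability distribution on nearby objects.

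Let $\mu_{y,R}$ be the uniform distribution on $B(y,R)$ if this ball is nonempty, and the unit mass at $y$ otherwise. Put

$$\nu_{y,r}=\frac1r\int_r^{2r}\mu_{y,R}\,dR .$$

This distribution is supported on objects of $\mathcal D\cup\{y\}$ within distance $2r$ of $y$.

*Theorem 2:* For $x\in\mathcal D$ and $y\in\mathcal U$,

$$\int_0^\infty\|\nu_{x,r}-\nu_{y,r}\|_1^2\ r\,dr\le(8+29\ln^2N)\,d(x,y)^2 .$$

*Proof:* Write $\ell=d(x,y)$ and $g(R)=\ln|B(x,R)|$. The function $g$ is a nondecreasing step function that goes from $0$ to $\ln N$. The $\ell_1$ distance is at most $2$, so the range $r<2\ell$ contributes at most $8\ell^2$.

For $R\ge\ell$, both $B(x,R)$ and $B(y,R)$ contain $B(x,R-\ell)$ and are contained in $B(x,R+\ell)$. Therefore

$$\|\mu_{x,R}-\mu_{y,R}\|_1\le2\Big(1-\frac{|B(x,R-\ell)|}{|B(x,R+\ell)|}\Big)\le2\big(g(R+\ell)-g(R-\ell)\big).$$

For $r\ge2\ell$, averaging over $R\in[r,2r]$ gives

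$$\|\nu_{x,r}-\nu_{y,r}\|_1\le\frac2r\Big(\int_{2r-\ell}^{2r+\ell}g-\int_{r-\ell}^{r+\ell}g\Big)\le\frac{4\ell}r\big(g(3r)-g(r/2)\big).$$

A jump of $g$ at $R_0$ contributes to $g(3r)-g(r/2)$ exactly when $R_0/3\le r<2R_0$. Hence

$$\int_0^\infty\big(g(3r)-g(r/2)\big)\frac{dr}r=\ln6\cdot\ln N .$$

Since $g(3r)-g(r/2)\le\ln N$, the range $r\ge2\ell$ contributes at most $(16\ln6)\,\ell^2\ln^2N\le29\,\ell^2\ln^2N$. □

This estimate is what makes our bounds independent of the spread of the distances.

### D. Combining the Scales

Fix $0<\eta\le1/20$ and define

$$\bar z_s(y)=\sum_a\nu_{y,\eta s}(a)\,z_s(a).$$

The sum is finite and is piecewise continuous in $s$. Let $F_0(y)$ be the function

$$s\longmapsto\bar z_s(y)-\bar z_s(o).$$

We regard its positive and negative parts as elements of the Hilbert spaces of vector-valued functions on $(0,\infty)$ that are square integrable for the measure $s\,ds$.

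*Theorem 3:* The map $F_0$ is well defined. For $x\in\mathcal D$ and $y\in\mathcal U$,

$$\frac{d(x,y)^2}{(2k-1+4\eta)^2}\le Q(F_0(x)-F_0(y))\le\frac{d(x,y)^2}{(1-4\eta)^2}. \tag{6}$$

Moreover, $F_0$ satisfies (2) with

$$C_0=3\Gamma\eta^{-2}(8+29\ln^2N).$$

*Proof:* By Theorem 1 i),

$$\|\bar z_s(x)-\bar z_s(y)\|_2^2\le3\Gamma\,\|\nu_{x,\eta s}-\nu_{y,\eta s}\|_1^2 .$$

Integrate against $s\,ds$, substitute $r=\eta s$, and apply Theorem 2. This proves (2). The case $x=o$ shows that $F_0(y)$ is square integrable.

Any two objects in the support of $\nu_{y,\eta s}$ are within distance $4\eta s\le s$ of each other. Either they coincide or one of them is in $\mathcal D$. By Theorem 1, their vectors have $\psi$-product $1$. Thus $Q(\bar z_s(y))=1$ for every $y$, and

$$Q(F_0(x)-F_0(y))=\int_0^\infty2(1-\kappa_s)\,s\,ds,\qquad \kappa_s=\psi(\bar z_s(x),\bar z_s(y)).$$

The number $\kappa_s$ is an average of values $\psi(z_s(a),z_s(b))$ with $a\in\mathcal D$ and $|d(a,b)-d(x,y)|\le4\eta s$. By Theorem 1 ii), it lies in $[0,1]$, and

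$$\kappa_s=0\ \text{ if }\ s<\frac{d(x,y)}{2k-1+4\eta},\qquad \kappa_s=1\ \text{ if }\ s\ge\frac{d(x,y)}{1-4\eta}.$$

Since $\int_0^T2s\,ds=T^2$, we obtain (6). □

### E. Reducing the Dimension

We use the following theorem of Narayanan and Nelson [11]. For a set $X$ of at most $N$ points in a Euclidean space $H$ and $0<\delta<1$, there is a map $f\colon H\to R^m$, with $m=O(\delta^{-2}\log N)$, such that

$$\|a-b\|_2\le\|f(a)-f(b)\|_2\le(1+\delta)\|a-b\|_2\qquad(a\in X,\ b\in H). \tag{7}$$

The theorem extends to a Hilbert space $H$. First replace $b$ by its projection onto the span of $X$, with its distance to that span as one more coordinate. This preserves all distances to $X$.

*Theorem 4:* Let $k\ge1$ be an integer and $0<\epsilon\le1$. For every metric space $\mathcal U$ and every database of $N\ge2$ objects in it, there is an embedding $F\colon\mathcal U\to R^{m,m}$ with distortion $(2k-1)(1+\epsilon)$ and cancellation $C$, where

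$$C=O\big(k\,\epsilon^{-2}N^{1/(2k)}\log^2N\big),\qquad m=O\big(k^6\epsilon^{-6}N^{1/k}\log^5N\big).$$

The constants are absolute. The image of an object depends only on its distances to the database objects.

*Proof:* Put $\eta=\epsilon/20$ and $\delta=\eta/(12k^2C_0)$. Apply (7) separately to the positive and negative parts of $F_0$, taking for $X$ the corresponding images of $\mathcal D$. This gives the stated value of $m$.

For $x\in\mathcal D$ and $y\in\mathcal U$, each of the two squared norms is multiplied by a factor in $[1,1+3\delta]$. Hence (2) holds with $4C_0$, and the value of $Q$ changes by at most

$$3\delta C_0\,d(x,y)^2=\eta\,\frac{d(x,y)^2}{4k^2}\le\eta\,Q(F_0(x)-F_0(y)).$$

The last step uses (6).

Multiply all images by $(1-4\eta)/\sqrt{1+\eta}$, which is less than $1$. Then (1) holds with

$$t=\frac{2k-1+4\eta}{1-4\eta}\sqrt{\frac{1+\eta}{1-\eta}}\le(2k-1)(1+10\eta)(1+2\eta)\le(2k-1)(1+\epsilon).$$

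Every step uses $y$ only through its distances to $\mathcal D$. □

### F. Nearly Isometric Embeddings

For $k=1$, a different construction improves the dependence on $\epsilon$. It uses two standard facts.

First, for $r\ge2$, the gradient of $f(v)=\frac12\|v\|_r^2$ is $(r-1)$-Lipschitz from $\ell_r$ to its dual [14, Ch. 5]. Integrating along a segment gives

$$|f(c+a+b)-f(c+a)-f(c+b)+f(c)|\le(r-1)\|a\|_r\|b\|_r. \tag{8}$$

Second, by John's theorem [15], every origin-symmetric convex body in dimension at most $N$ lies between the balls of radii $N^{-1/2}$ and $1$ of some Euclidean norm.

*Theorem 5:* For $0<\epsilon\le1$, every metric space $\mathcal U$, and every database of $N\ge2$ objects in it, there is an embedding $\mathcal U\to R^{N,N-1}$ with distortion $1+\epsilon$ and cancellation $O(\epsilon^{-1}\sqrt N\log N)$.

*Proof:* Let $r=\max\{2,\ln N/\ln(1+\epsilon)\}$, and put

$$\varphi(y)=N^{-1/r}\big(d(y,a)\big)_{a\in\mathcal D},\qquad M(x,y)=\|\varphi(x)-\varphi(y)\|_r^2 .$$

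We always have $M(x,y)\le d(x,y)^2$. If $x\in\mathcal D$, the coordinate $a=x$ gives $M(x,y)\ge d(x,y)^2/(1+\epsilon)^2$. It suffices to represent $M$ exactly on $\mathcal D\times\mathcal U$.

Let $e_y$ be the unit mass at $y$. On finitely supported signed measures of total mass zero, define the symmetric bilinear form

$$\phi(\mu,\nu)=-\frac12\sum_{x,y}M(x,y)\mu(x)\nu(y).$$

Then $\phi(e_x-e_y,e_x-e_y)=M(x,y)$. By (8),

$$|\phi(e_x-e_{x'},e_y-e_{y'})|\le(r-1)\,d(x,x')\,d(y,y'). \tag{9}$$

Let $V$ be the $(N-1)$-dimensional space of such measures supported on $\mathcal D$. Give $V$ the Euclidean norm supplied by John's theorem for the convex hull of the vectors $(e_x-e_{x'})/d(x,x')$, where $x\ne x'$ range over $\mathcal D$. Let $W(y)\in V$ represent the functional $\mu\mapsto\phi(\mu,e_y-e_o)$ on $V$. With $\Lambda^2=(r-1)\sqrt N$, the two inclusions in John's theorem and (9) give

$$\|e_x-e_{x'}\|_2\le d(x,x'),\qquad\|W(y)-W(y')\|_2\le\Lambda^2d(y,y') \tag{10}$$

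for $x,x'\in\mathcal D$ and $y,y'\in\mathcal U$.

Identify $(a,b,c)\in V\times V\times R$ with the vector $(\frac{a+b}2,c\,;\frac{a-b}2)$ of $R^{N,N-1}$. Its $Q$-value is $\langle a,b\rangle+c^2$, and its squared Euclidean norm is $\frac12(\|a\|_2^2+\|b\|_2^2)+c^2$. Let $y^*$ be a database object nearest to $y$, and define

$$F(y)=\Big(\Lambda(e_{y^*}-e_o),\ \ \Lambda^{-1}\big(2W(y)-W(y^*)\big),\ \ \sqrt{M(y,y^*)}\Big).$$

Let $x\in\mathcal D$, so that $x^*=x$. Write $\mu=e_x-e_{y^*}$ and $\nu=e_y-e_{y^*}$. Then

$$Q(F(x)-F(y))=\phi(\mu,\mu)-2\phi(\mu,\nu)+\phi(\nu,\nu)=M(x,y).$$

Finally, $d(y,y^*)\le d(x,y)$ and $d(x,y^*)\le2d(x,y)$. By (10), each of the first two components of $F(x)-F(y)$ has norm at most $2\Lambda d(x,y)$. The third has absolute value at most $d(x,y)$. Thus (2) holds with $C=4\Lambda^2+1$. □

## IV. Query Processing

The search algorithms in [1] are proved correct under the assumption that the embedding is exact. Inequality (1) gives guarantees without that assumption. For example, the database object with the smallest estimate is at most $t$ times as far from the query as the true nearest neighbor.

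The VA-file used in [1] stores rounded coordinates. The next theorem shows how the cancellation controls the rounding that a range query can tolerate.

*Theorem 6:* Let $F$ have distortion $t$ and cancellation $C\ge1$. Let $\rho>0$ and $0\le\beta<1/3$. Suppose each $x\in\mathcal D$ is stored as a vector $\tilde F(x)$ within Euclidean distance $\xi=\beta\rho/(t^2\sqrt C)$ of $F(x)$. For any query $y$, keep the objects $x$ with

$$Q(\tilde F(x)-F(y))\le(1+3\beta)\rho^2 .$$

Then every object with $d(x,y)\le\rho$ is kept, and every kept object satisfies

$$d(x,y)\le t\rho\sqrt{(1+3\beta)/(1-3\beta)}.$$

*Proof:* Write $\ell=d(x,y)$. Since $|\psi(a,b)|\le\|a\|_2\|b\|_2$, rounding changes the estimate by at most

$$2\sqrt C\,\ell\,\xi+\xi^2\le3\beta\max\{\ell,\rho\}^2/t^2 .$$

If $\ell\le\rho$, the rounded estimate is at most $(1+3\beta)\rho^2$. If $\ell>\rho$, it is at least $(1-3\beta)\ell^2/t^2$. Both claims follow. □

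*Remark 1:* No deterministic rule with finite distortion $t$ can always place a query using fewer than $N$ distance calculations. Let all database distances be $2$, and let $y_0$ be at distance $2$ from every database object. Suppose the rule does not read $d(y_0,a)$ for some $a\in\mathcal D$. It then gives the same image to a query at distance $1/t$ from $a$ and $2$ from all other objects. By (1), the estimate for $a$ must be at least $4/t^2$ and at most $1/t^2$, which is impossible.

## V. Lower Bounds

Throughout this section $\mathcal U=\mathcal D$. The bounds therefore apply whether or not queries are served, and however the embedding is computed.

### A. Data and Parameters

A counting argument needs many different metrics, which is why it calls for dense graphs of high girth. We use a single metric in which a pattern of near and far pairs has small operator norm. The underlying graph may contain many short cycles.

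Fix $k\ge1$, and let $\mathbb F$ be the field with $w$ elements, where $w$ is a power of $2$. Let $G=\mathbb F^k$ and $n=|G|=w^k$. For $a\in\mathbb F\setminus\{0\}$, put

$$h(a)=(a,a^3,\ldots,a^{2k-1}),\qquad\sigma(a)=(-1)^{\mathrm{Tr}(a^{2k+1})},$$

where $\mathrm{Tr}$ is the trace to the two-element field. The map $h$ is injective. Define a $G\times G$ matrix by

$$S(u,v)=\begin{cases}\sigma(a),&\text{if }u+v=h(a)\text{ for some }a\ne0,\\0,&\text{otherwise.}\end{cases}$$

Each row has $w-1$ nonzero entries. Form a bipartite graph on two copies of $G$, writing $v'$ for the second copy of $v$. Join $u$ to $v'$ when $S(u,v)=-1$.

We use Weil's bound [16, Theorem 5.38]: if $f\in\mathbb F[X]$ has odd degree $j$, then

$$\Big|\sum_{a\in\mathbb F}(-1)^{\mathrm{Tr}f(a)}\Big|\le(j-1)\sqrt w .$$

*Theorem 7:* We have $\|S\|\le3k\sqrt w$. If $S(u,v)=1$, the graph has no path of length less than $2k+1$ from $u$ to $v'$.

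*Proof:* The characters of $G$ form an orthogonal eigenbasis of $S$. The eigenvalues are

$$\sum_{a\ne0}(-1)^{\mathrm{Tr}(a^{2k+1}+c_ka^{2k-1}+\cdots+c_1a)},\qquad c\in\mathbb F^k.$$

Each has absolute value at most $2k\sqrt w+1\le3k\sqrt w$.

Suppose $u+v=h(a)$ with $\sigma(a)=1$, and that there is a path of length less than $2k+1$ from $u$ to $v'$. Its length is odd, and hence at most $2k-1$. So $h(a)$ is a sum of at most $2k-1$ vectors $h(b)$ with $\sigma(b)=-1$. None of these $b$ equals $a$.

After cancelling repeated terms in pairs, we obtain a set $A$ of nonzero field elements with $1\le|A|\le2k$ and $\sum_{b\in A}h(b)=0$. Thus $\sum_{b\in A}b^j=0$ for every odd $j\le2k-1$. Squaring is additive in $\mathbb F$, so the same holds for all $1\le j\le2k$. This contradicts the nonsingularity of the Vandermonde matrix $(b^j)_{1\le j\le|A|,\,b\in A}$. □

### B. Cancellation and Dimension

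*Theorem 8:* Let $k\ge1$ be an integer and $1\le t<\Phi\le2k+1$. There is $c=c(k,t,\Phi)>0$ such that, for all sufficiently large $N$, some database of $N$ objects with nonzero distances in $[1,\Phi]$ has the following property. Every embedding of it into $R^{p,q}$ with distortion $t$ and cancellation $C$ satisfies

$$C\ge c\,N^{1/(2k)}\qquad\text{and}\qquad\min\{p,q\}\ge c\,N^{1/k}.$$

*Proof:* Let $w$ be the largest power of $2$ with $2w^k\le N$. Then $w\ge N^{1/k}/4$. Add isolated vertices to the graph of Section V-A until it has $N$ vertices. Let $d$ be the minimum of the path distance and $\Phi$. This is a metric.

Given an embedding $F$, define

$$M(u,v)=Q(F(u)-F(v')),\qquad\gamma=\tfrac12(\Phi^2/t^2-1)>0 .$$

If $S(u,v)=-1$, then $M(u,v)\le1$. If $S(u,v)=1$, Theorem 7 gives $M(u,v)\ge1+2\gamma$. Hence

$$S(u,v)\big(M(u,v)-1-\gamma\big)\ge\gamma$$

at each of the $n(w-1)$ nonzero entries of $S$. Also, $|\sum_{u,v}S(u,v)|\le n\|S\|$. For large $w$ we obtain

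$$\sum_{u,v}S(u,v)M(u,v)\ge\gamma n(w-1)-3k(1+\gamma)n\sqrt w\ge\frac{\gamma nw}2 .$$

The left side is at most $\|S\|\,\|M\|_*$. Therefore

$$\|M\|_*\ge\frac{\gamma n\sqrt w}{6k}. \tag{11}$$

We now bound $\|M\|_*$ from above in two ways.

i) *Cancellation.* Translate the images so that $F(o)=0$. Then $0\le Q(F(x))\le\Phi^2$ and $\|F(x)\|_2^2\le C\Phi^2$ for every $x$. Write

$$M(u,v)=Q(F(u))+Q(F(v'))-2\psi(F(u),F(v')).$$

Each of the first two terms is a matrix of rank at most one and trace norm at most $n\Phi^2$. The matrix of $\psi$-values is a product of two matrices of Frobenius norm at most $\Phi\sqrt{nC}$, so its trace norm is at most $nC\Phi^2$. Thus $\|M\|_*\le2n\Phi^2(C+1)$, and (11) gives

$$C+1\ge\frac{\gamma\sqrt w}{12k\Phi^2}.$$

ii) *Dimension.* Let $\hat M$ be the symmetric matrix of the values $Q(F(x)-F(y))$ on the $2n$ vertices of the bipartite graph. If $\sum_x\alpha_x=0$, then

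$$\alpha^T\hat M\alpha=-2\,Q\Big(\sum_x\alpha_xF(x)\Big).$$

On this hyperplane, $\hat M$ cannot be positive definite on a subspace of dimension $q+1$, or negative definite on one of dimension $p+1$. So $\hat M$ has at most $q+1$ positive and at most $p+1$ negative eigenvalues.

The trace of $\hat M$ is zero. Hence, for each sign, the absolute values of the eigenvalues of that sign add up to $\|\hat M\|_*/2$. Since $M$ is a block of $\hat M$, the Cauchy–Schwarz inequality gives

$$\|M\|_*\le\|\hat M\|_*\le2\sqrt{\min\{p,q\}+1}\ \|\hat M\|_F\le4n\Phi^2\sqrt{\min\{p,q\}+1}.$$

By (11),

$$\min\{p,q\}+1\ge\frac{\gamma^2w}{(24k\Phi^2)^2}.$$

Both claims follow from $w\ge N^{1/k}/4$. □

The two bounds hold separately. Extra dimensions cannot remove the cancellation, and extra dimensions of one sign cannot replace those of the other.

For fixed $2k-1<t<2k+1$, take $\epsilon=\min\{1,\,t/(2k-1)-1\}$ in Theorem 4 and $\Phi=2k+1$ in Theorem 8. This gives the last two rows of Table I.

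*Example 2:* For distortion $8$ we have $k=4$, the first value not covered by the known cases of the girth conjecture. Up to polylogarithmic factors, the worst-case dimension is $N^{1/4}$ and the worst-case cancellation is $N^{1/8}$. □

### C. Nearly Isometric Embeddings

*Theorem 9:* For $N\ge4$ and $0<\epsilon\le1/12$, there is a database of $N$ objects for which every embedding with distortion $1+\epsilon$, in any dimension, has cancellation at least $\sqrt N/(23\epsilon)$.

*Proof:* Let $n$ be the largest power of $2$ with $4n\le N$, so that $n>N/8$. Let $H$ be an $n\times n$ Hadamard matrix. Take objects $x_i^\sigma$ and $y_j^\tau$, for $1\le i,j\le n$ and $\sigma,\tau\in\{1,-1\}$, together with $N-4n$ further objects. Set

$$d(x_i^{+},x_i^{-})=d(y_j^{+},y_j^{-})=8\epsilon,\qquad d(x_i^\sigma,y_j^\tau)=1+4\epsilon\,\sigma\tau H_{ij}.$$

All other distances between distinct objects are $1$.

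This is a metric. In a triangle containing a pair $\{x_i^+,x_i^-\}$ or $\{y_j^+,y_j^-\}$, the other two sides differ by at most $8\epsilon$ and have sum at least $4/3$. Every other triangle has all sides in $[2/3,4/3]$.

Let $F$ have distortion $1+\epsilon$ and cancellation $C$. Put $a_i=F(x_i^+)-F(x_i^-)$ and $b_j=F(y_j^+)-F(y_j^-)$. Expansion gives

$$\sum_{\sigma,\tau}\sigma\tau\,Q\big(F(x_i^\sigma)-F(y_j^\tau)\big)=-2\psi(a_i,b_j),$$

$$\sum_{\sigma,\tau}\sigma\tau\,d(x_i^\sigma,y_j^\tau)^2=32\epsilon H_{ij}.$$

By (1), corresponding terms of these sums differ by at most $2\epsilon(4/3)^2<4\epsilon$. Hence $-H_{ij}\psi(a_i,b_j)\ge8\epsilon$ for all $i,j$.

Sum over $i$ and $j$. Using $\|H\|=\sqrt n$ in each coordinate, then the Cauchy–Schwarz inequality and (2), we get

$$8\epsilon n^2\le\sqrt n\,\Big(\sum_i\|a_i\|_2^2\Big)^{1/2}\Big(\sum_j\|b_j\|_2^2\Big)^{1/2}\le n^{3/2}\,C\,(8\epsilon)^2 .$$

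Therefore $C\ge\sqrt n/(8\epsilon)\ge\sqrt N/(23\epsilon)$. □

Theorems 5 and 9 give the first row of Table I.

*Remark 2:* An exact embedding has distortion $1+\epsilon$ for every $\epsilon>0$. By Theorem 9, its cancellation cannot be bounded in terms of $N$, even for four objects. So no choice of basis makes the exact embedding that begins *MetricMap* uniformly stable in the sense of (2). Allowing any fixed relative error gives a bound that depends only on $N$ and that error.

## VI. Conclusion

For every fixed distortion strictly between $2k-1$ and $2k+1$, pseudo-Euclidean embeddings of $N$ objects need cancellation $N^{1/(2k)}$ and $N^{1/k}$ dimensions of each sign in the worst case, up to constant factors. One embedding meets both bounds within polylogarithmic factors. Given a query's $N$ distances, it places that query with no false dismissals, whether or not the query is embeddable. Near distortion $1$, the worst-case cancellation is $\sqrt N/\epsilon$ within a logarithmic factor. The exact logarithmic factors, and the exponents at distortions $3,5,7,\ldots$, remain open.
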